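\documentclass[letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\mathcal{A}}
\newcommand{\bol}{\mathcal{B}}

\title{Optimism from Two Comparators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Cutkosky's theorem that any adaptive online learner can be made optimistic by subtracting a learned multiple of the hint from its predictions. The algorithm, hypotheses and constants are unchanged. The original proof maximizes over the size of the gradients and then tunes a comparator for the learner that chooses the multiple. Neither step is needed: we use that learner's guarantee at two points, both independent of the losses and hints, and then compare two squares. We also give a variant for constrained domains that needs no fixed-point equation and halves the original bounds.
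\end{abstract}

\section{Online Learning with Hints}\label{sec:online}

In online linear optimization, a learner picks points $w_1,\dots,w_T$ from a convex set $W$ and sees a loss vector $g_t$ after each pick. Its regret against a comparator $u\in W$ is
\[
R_T(u):=\sum_{t=1}^T\langle g_t,w_t-u\rangle .
\]
Adaptive algorithms have regret proportional to $\sqrt{\sum_t\|g_t\|^2}$. An \emph{optimistic} algorithm also receives a hint $h_t$ before picking $w_t$, and aims to replace this quantity by $\sqrt{\sum_t\|g_t-h_t\|^2}$ \citep{chiang2012,rakhlin2013}.

Cutkosky \citep{cutkosky2019} showed that optimism can be obtained from adaptivity in a black-box way. His starting point is that adding the predictions $a_t$ and $b_t$ of two learners adds their regrets:
\[
\sum_{t=1}^T\langle g_t,(a_t+b_t)-(a+b)\rangle=\sum_{t=1}^T\langle g_t,a_t-a\rangle+\sum_{t=1}^T\langle g_t,b_t-b\rangle .
\]
This identity is the whole proof of his rule for combining algorithms. The main theorem built on it, \citep[Theorem 3]{cutkosky2019}, converts a regret bound of $B(u)\sqrt{\sum_t\|g_t\|^2}$ on a Hilbert space into
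\[
R_T(u)\le\tilde O\left(1+B(u)\sqrt{\max\left(1,\ \sum_{t=1}^T\big(\|h_t-g_t\|^2-\|h_t\|^2\big)\right)}\right),
\]
while keeping the original guarantee up to an additive constant. All the optimistic results of that paper rest on this theorem. Its proof goes through two nested optimizations and an auxiliary lemma.

Our goal is to prove the same theorem with no optimization and no lemma. The reduction uses a scalar learner to decide how far to move along the hint, and we ask only two things of this learner. It should do nearly as well as the multiplier $0$, and nearly as well as the multiplier $B(u)$. These two facts lower-bound its winnings, and one line of algebra shows that the winnings pay for the difference between the adaptive bound and the optimistic one.

We give this proof first (Section \ref{sec:optimism}). We then apply the theorem to constrained domains through a simplified reduction (Section \ref{sec:constrained}), and recover the guarantee for several sequences of hints (Section \ref{sec:many}).

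\subsection{Notation and Assumptions}
Let $H$ be a real Hilbert space with norm $\|\cdot\|$. We write $[X]_1=\max(X,1)$ and $X_+=\max(X,0)$. All losses and hints have norm at most $1$. As in \citep{cutkosky2019}, we are given two learners. The first, $\ol$, outputs points $x_t\in W$, and on any losses with $\|g_t\|\le1$ it guarantees
\begin{equation}\label{eqn:A}
R^{\ol}_T(u):=\sum_{t=1}^T\langle g_t,x_t-u\rangle\le A_T(u)+B_T(u)\sqrt{\sum_{t=1}^T\|g_t\|^2}
\end{equation}
for all $u\in W$. The second, $\bol$, outputs scalars $y_t\in\R$, and on any losses with $|z_t|\le1$ it guarantees
\begin{equation}\label{eqn:B}
\sum_{t=1}^T z_t(y_t-y)\le\epsilon+|y|C\log(1+|y|T^c/\epsilon)+|y|D\sqrt{\sum_{t=1}^T z_t^2\log(1+|y|T^c/\epsilon)}
\end{equation}
for all $y\in\R$. Here $A_T,B_T$ are arbitrary nonnegative functions and $C,c,D$ are nonnegative constants. We take $\epsilon>0$, so that the logarithms are defined.

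\section{Unconstrained Optimism}\label{sec:optimism}

We begin with $W=H$. Algorithm \ref{alg:opt} is the reduction of \citep{cutkosky2019}, and Theorem \ref{thm:opt} is its guarantee.

\begin{algorithm}[ht]
\caption{Cutkosky's Optimistic Reduction}
\label{alg:opt}
\begin{algorithmic}
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Read the output $x_t$ of $\ol$, the output $y_t$ of $\bol$, and the hint $h_t$.
\STATE Play $w_t=x_t-y_th_t$ and observe $g_t$.
\STATE Update $\ol$ with $g_t$, and $\bol$ with $z_t=-\langle g_t,h_t\rangle$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}[{\citep[Theorem 3]{cutkosky2019}}]\label{thm:opt}
Let $W=H$, and assume (\ref{eqn:A}) and (\ref{eqn:B}). For any $u\in H$, set
\[
L=\log(e+B_T(u)T^c/\epsilon),\qquad Q=(2C+D^2)L+\sum_{t=1}^T\big(\|h_t-g_t\|^2-\|h_t\|^2\big).
\]
Then Algorithm \ref{alg:opt} satisfies both
\[
R_T(u)\le B_T(u)\sqrt{[Q]_1}+DB_T(u)\sqrt L+A_T(u)+\epsilon
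\qquad\text{and}\qquad
R_T(u)\le\epsilon+R^{\ol}_T(u).
\]
\end{Theorem}

To see why this should hold, imagine that $C=D=0$ and that the total correlation $P=\sum_t\langle g_t,h_t\rangle$ is positive. Then $Q$ is smaller than $\sum_t\|g_t\|^2$ by $2P$. The square root has slope at most $1/2$ to the right of $1$, so the theorem asks us to improve on (\ref{eqn:A}) by at most $B_T(u)P$. This is exactly what the constant multiplier $B_T(u)$ wins. In general, we simply deduct the cost of learning from $P$.

\begin{proof}
Abbreviate $B=B_T(u)$, $G=\sqrt{\sum_t\|g_t\|^2}$ and $M=\sqrt{[Q]_1}$, and let
\[
P=\sum_{t=1}^T\langle g_t,h_t\rangle-CL-DG\sqrt L .
\]
Since $|z_t|\le\|g_t\|\le 1$, the guarantee (\ref{eqn:B}) gives $\sum_t z_ty_t\le\epsilon$ at $y=0$ and $\sum_t z_ty_t\le\epsilon-BP$ at $y=B$. Hence
\begin{equation}\label{eqn:winnings}
R_T(u)=R^{\ol}_T(u)+\sum_{t=1}^T z_ty_t\ \le\ R^{\ol}_T(u)+\epsilon-BP_+\ \le\ A_T(u)+\epsilon+B(G-P_+).
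\end{equation}
The first of these inequalities proves the second claim. Next, $Q=(2C+D^2)L+G^2-2\sum_t\langle g_t,h_t\rangle$ and $M\ge1$, so
\begin{equation}\label{eqn:squares}
(G-D\sqrt L)^2=Q+2P\ \le\ M^2+2MP_+\ \le\ (M+P_+)^2 .
\end{equation}
Thus $G-P_+\le M+D\sqrt L$, and (\ref{eqn:winnings}) gives the first claim.
\end{proof}

The decomposition of the regret in (\ref{eqn:winnings}) and the expansion of $\|h_t-g_t\|^2$ come from \citep{cutkosky2019}. Reading a regret bound as a lower bound on winnings is standard in parameter-free learning \citep{mcmahan2012,mcmahan2014}. The difference lies in the treatment of the comparator. The proof in \citep{cutkosky2019} keeps $y\ge0$ free, replaces $G^2$ by an auxiliary variable, and maximizes over that variable. This creates a term $B^2/(2y)$, which a separate lemma balances against the remaining terms and their logarithms by the tuned choice $y=B/M$. That choice, however, lies in $[0,B]$, and the lemma bounds its logarithms by $L$. With the logarithms so bounded, the guarantee on this interval reads $\sum_t z_ty_t\le\epsilon-yP$. The right side is affine in $y$, so one of the two endpoints is always at least as good as the tuned point. The tradeoff in $y$ appears only after maximizing over $G$, and so dropping the first optimization also removes the second.

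The reduction has been reused in several later works. Bhaskara et al.\ \citep[Section 5]{bhaskara2020} apply it to directional hints, with a comparator tuned to the number of bad hints. Zhao et al.\ \citep[Proposition 2]{zhao2026} refine it for learners that do not know the Lipschitz constant, and Jacobsen et al.\ \citep[Appendix E]{jacobsen2026} use it to handle composite penalties. Optimistic parameter-free bounds can also be proved directly for a particular algorithm \citep{jacobsen2022}, which does not give the black-box statement. We know of no earlier proof of Theorem \ref{thm:opt} that avoids tuning the comparator.

\section{Optimism with Projections}\label{sec:constrained}

Now let $W\subseteq H$ be closed and convex, with nearest-point projection $\Pi$. The approach of \citep[Section 4]{cutkosky2019} is to run Algorithm \ref{alg:opt} on surrogate losses and hints, formed from subgradients of the distance to $W$. There the surrogate hint and the prediction depend on each other, so a fixed-point equation must be solved in each round.

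We keep the idea of surrogates but avoid the equation. The proof of Theorem \ref{thm:opt} uses only the norm bounds and the inequalities (\ref{eqn:A}) and (\ref{eqn:B}) on the realized sequences. It does not matter when $h_t$ becomes known. We may therefore play first, and afterwards choose a surrogate hint that accounts for the move.

\begin{algorithm}[ht]
\caption{Optimism with Projections}
\label{alg:constrained}
\begin{algorithmic}
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Read the output $x_t\in W$ of $\ol$, the output $y_t$ of $\bol$, and the hint $h_t$.
\IF{$y_t>0$}
\STATE Play $w_t=\Pi(x_t-y_th_t)$ and observe $g_t$.
\STATE Set $\tilde h_t=(x_t-w_t)/y_t$ and $n_t=\tilde h_t-h_t$.
\STATE Let $\tilde g_t$ be the shorter of $g_t$ and $g_t+n_t$ (either one in a tie).
\ELSE
\STATE Play $w_t=x_t$ and observe $g_t$.
\STATE Set $\tilde g_t=g_t$. Set $\tilde h_t=h_t$ if $\langle g_t,h_t\rangle\ge0$, and $\tilde h_t=0$ otherwise.
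\ENDIF
\STATE Update $\ol$ with $\tilde g_t$, and $\bol$ with $-\langle\tilde g_t,\tilde h_t\rangle$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma says that the surrogates are no longer and no farther apart than the originals, and that their regret dominates the true regret.

\begin{Lemma}\label{thm:surrogates}
In every round of Algorithm \ref{alg:constrained}, and for every $u\in W$:
\begin{enumerate}
\item[(a)] $\|\tilde g_t\|\le\|g_t\|$ and $\|\tilde h_t\|\le\|h_t\|$;
\item[(b)] $\|\tilde g_t-\tilde h_t\|\le\|g_t-h_t\|$;
\item[(c)] $\langle g_t,w_t-u\rangle\le\langle\tilde g_t,x_t-y_t\tilde h_t-u\rangle$.
\end{enumerate}
\end{Lemma}
\begin{proof}
We drop the index $t$. If $y\le0$, then (a) is immediate, (b) holds because $\langle g,h\rangle<0$ implies $\|g\|\le\|g-h\|$, and (c) holds because $-y\langle g,\tilde h\rangle\ge0$.

If $y>0$, then $w=x-y\tilde h$, and the projection residual $(x-yh)-w$ equals $yn$. The optimality condition for the projection therefore gives $\langle n,v-w\rangle\le0$ for all $v\in W$. Taking $v=u$ proves (c) for either choice of $\tilde g$. Taking $v=x$ gives $\langle n,\tilde h\rangle\le0$. Hence $\|h\|=\|\tilde h-n\|\ge\|\tilde h\|$, which together with the choice of $\tilde g$ proves (a). Finally, $\|\tilde g\|\le\|g+n\|$ and $\langle\tilde g,\tilde h\rangle\ge\langle g+n,\tilde h\rangle$, so expanding the squares yields
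\[
\|\tilde g-\tilde h\|^2\le\|g+n-\tilde h\|^2=\|g-h\|^2 . \qedhere
\]
\end{proof}

\begin{Theorem}\label{thm:constrained}
Let $W$ be closed and convex, and assume (\ref{eqn:A}) and (\ref{eqn:B}). For any $u\in W$, with $L$ as in Theorem \ref{thm:opt}, Algorithm \ref{alg:constrained} satisfies both
\begin{align*}
R_T(u)&\le B_T(u)\sqrt{\left[(2C+D^2)L+\sum_{t=1}^T\|h_t-g_t\|^2\right]_1}+DB_T(u)\sqrt L+A_T(u)+\epsilon,\\
R_T(u)&\le B_T(u)\sqrt{\sum_{t=1}^T\|g_t\|^2}+A_T(u)+\epsilon .
\end{align*}
\end{Theorem}
\begin{proof}
By (c), $R_T(u)$ is at most the regret of the points $x_t-y_t\tilde h_t$ on the losses $\tilde g_t$. These points are the iterates of Algorithm \ref{alg:opt} on the sequence $(\tilde g_t,\tilde h_t)$, whose vectors have norm at most $1$ by (a). The proof of Theorem \ref{thm:opt} uses (\ref{eqn:A}) only at the given $u$, so both of its conclusions hold for this regret. In the first, discard the terms $-\|\tilde h_t\|^2$ and apply (b). In the second, apply (\ref{eqn:A}) and (a).
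\end{proof}

Both bounds are half of those stated in \citep[Section 4]{cutkosky2019} for the constrained reduction given there. The ingredients of Algorithm \ref{alg:constrained} are familiar. The projected step along the hint is that of optimistic gradient descent \citep{chiang2012,rakhlin2013}, and $(x_t-w_t)/y_t$ is the gradient mapping \citep{nesterov2004}. Correcting a loss by a normal vector goes back to \citep{cutkosky2018}, and \citep{cutkosky2020} does so without losing a factor of two. Our rule for $y_t\le0$ is essentially the latter correction for the half-line.

\section{Several Hints}\label{sec:many}

Return to $W=H$, and suppose that $k$ hints $h_{t,1},\dots,h_{t,k}$ arrive in each round. The algorithm of \citep[Section 5]{cutkosky2019} runs one copy of $\bol$ for each $j$, with outputs $y_{t,j}$ and losses $-\langle g_t,h_{t,j}\rangle$, and plays $w_t=x_t-\sum_j y_{t,j}h_{t,j}$. Its guarantee follows from Theorem \ref{thm:opt} as in that paper, by comparing all copies but one with zero.

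\begin{Theorem}[{\citep[Section 5]{cutkosky2019}}]\label{thm:many}
Assume (\ref{eqn:A}) and (\ref{eqn:B}), and let $Q_i$ be the quantity $Q$ of Theorem \ref{thm:opt} for the hints $h_{t,i}$. For every $u\in H$ and every $i$, this algorithm satisfies both
\[
R_T(u)\le B_T(u)\sqrt{[Q_i]_1}+DB_T(u)\sqrt L+A_T(u)+k\epsilon
\qquad\text{and}\qquad
R_T(u)\le k\epsilon+R^{\ol}_T(u).
\]
\end{Theorem}
\begin{proof}
By (\ref{eqn:B}) at $y=0$, the points $x'_t=x_t-\sum_{j\ne i}y_{t,j}h_{t,j}$ have regret at most $R^{\ol}_T(u)+(k-1)\epsilon$. They therefore satisfy (\ref{eqn:A}) with $A_T(u)+(k-1)\epsilon$ in place of $A_T(u)$. Now apply Theorem \ref{thm:opt} to $w_t=x'_t-y_{t,i}h_{t,i}$.
\end{proof}

\section{Conclusion}

The guarantee of the optimistic reduction, with its original constants, follows from the two displays (\ref{eqn:winnings}) and (\ref{eqn:squares}). The comparator $0$ protects against bad hints, and the comparator $B_T(u)$ collects enough from good ones. No intermediate value is needed, whatever the quality of the hints. Since the argument concerns only the realized sequences, surrogate hints may be chosen after the fact, and this lets a single projection per round handle constraints at no multiplicative cost.

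\end{document}
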